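# Multilevel Matrix Factor Model with Few Dates and Correlated Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing theory for the global loading spaces of the multilevel matrix factor model requires a diverging number of dates $T$ and uncorrelated local factors. We remove both requirements. Suppose the global factor matrix is $k_1\times k_2$ and the local factor matrices are $r_{m1}\times r_{m2}$. For factors of comparable strength with a joint density, we show that the smallest number of dates permitting consistent estimation is exactly
$$T^*=\max_m\Big\lceil\max\Big\{\frac{k_1}{k_2}+\frac{r_{m2}}{r_{m1}},\ \frac{k_2}{k_1}+\frac{r_{m1}}{r_{m2}}\Big\}\Big\rceil .$$
Thus two dates suffice for square factor matrices. The estimator solves linear equations that match the factor series of two groups. It allows correlation among the local factors, between global and local factors, and among the errors. For factors of comparable strength its rate is minimax optimal at every $T\ge T^*$. With fewer dates, no estimator is consistent even in the absence of noise.

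*Keywords:* Matrix-variate time series; Multilevel factor model; Short panel; Correlated factors; Minimax rate

## 1 Introduction

Many economic and financial panels record a matrix at each date, such as a set of indicators for a set of firms. Wang et al. (2019) introduced a factor model that reduces the row and column dimensions separately. Chen and Fan (2023) analysed principal components for this model, and Yu et al. (2022) obtained faster rates by projecting the data first.

For data collected in groups, Zhang et al. (2023) proposed a multilevel version with global and local factors. Their Theorem 1 estimates the global loading spaces at the rate $N^{\delta_1}p^{\delta_2}T^{-1/2}$, where $\delta_1,\delta_2$ measure the weakness of the global factors. Their method averages out the local factors in cross-group covariances. It therefore needs $T\to\infty$ and uncorrelated factors, and they list correlated local factors as an open problem.

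Later work keeps these two features. As described by Cen (2026), the 2025 journal version adds an iterative refinement but still assumes uncorrelated factors. Cen (2026) allows global and local factors to be correlated within a group, but requires orthogonal loading spaces and local factors that are uncorrelated across groups. Liu et al. (2026) add main effects and also assume uncorrelated factors. Under strong factors, their bounds for the refitted global loadings tend to zero only through $T$.

In this paper we separate the two levels by their matrix structure, without averaging. We prove three main results.

1. One estimator recovers all global and local loading spaces for every $T\ge T^*$, with correlated factors and errors. For strong factors, the global row space has error $(pT)^{-1/2}+(NT)^{-1}+(Np)^{-1}$ in place of $T^{-1/2}$.
2. The threshold $T^*$ cannot be lowered, even if there is no noise and the factors are observed.
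3. The rate is minimax optimal for the global spaces whenever the local factors are at least as strong as the global ones.

For vector time series, multilevel models are usually estimated by canonical correlations (Choi et al., 2018; Andreou et al., 2019). Choi et al. (2023) and Lin (2023) allow correlated local factors, and Song et al. (2026) give minimax rates for the subspace shared by two views. These methods intersect factor spaces in $\mathbb R^T$. They have no information when $T$ is at most the number of factors in a group, which is typically the case at $T=T^*$.

Our argument draws on several earlier ideas.

- Within one group the signal is a block term decomposition, whose uniqueness and computation are studied by De Lathauwer (2008) and Domanov et al. (2024). The case of two dates goes back to the matrix pencil method of Leurgans et al. (1993).
- Maehara and Murota (2011) find block structure from approximate solutions of commutation equations. Liu et al. (2026) align global factors across groups by a two-sided transformation, after the local parts have been removed. Here the alignment itself removes them.
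- A series of $T$ matrices is a representation of the Kronecker quiver. Lemma 5 below belongs to the theory of general representations of Kac (1980) and Schofield (1992), and we prove it by their method of counting dimensions. Derksen and Makam (2021) used this theory to find exact sample sizes for the matrix normal likelihood.
- Our preliminary step is the projection method of Zhang and Xia (2018) and Yu et al. (2022).

The contribution here is the exact threshold for the multilevel model, together with an estimator that attains it at the optimal rate.

Section 2 states the model and Section 3 the estimator. Section 4 contains the theorems, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

We write $\mathcal M(A)$ for the column space of $A$, $P_A$ for the orthogonal projector onto it, $P_A^\perp=I-P_A$, and $\sigma_j(A)$ for the $j$th largest singular value. For spaces of equal dimension, $\mathcal D(A,B)=\|P_A-P_B\|_2=\|P_A^\perp P_B\|_2$. A series $Y=(Y_t)_{t\le T}$ has norm $\|Y\|_F=(\sum_t\|Y_t\|_F^2)^{1/2}$, and a pair $(A,B)$ has norm $(\|A\|_F^2+\|B\|_F^2)^{1/2}$. Numbered conditions and theorems of Zhang et al. (2023) refer to the arXiv version.

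## 2 The multilevel matrix factor model

For $m=1,\dots,M$, with $M\ge2$, and $t=1,\dots,T$, we observe the $N_m\times p$ matrices
$$X_{mt}=a\,R_mG_tC_m'+b\,\Gamma_mF_{mt}\Lambda_m'+E_{mt}.\tag{1}$$
The global factor $G_t$ is $k_1\times k_2$ and the local factor $F_{mt}$ is $r_{m1}\times r_{m2}$. These dimensions and $M$ are fixed and known. Put $N=\max_mN_m$.

The loading matrices have norms of order one, and the scalars $a,b$ carry the factor strengths. In the notation of Zhang et al. (2023),
$$a^2\asymp N^{1-\delta_1}p^{1-\delta_2},\qquad b^2\asymp N^{1-\delta_3}p^{1-\delta_4}.$$
The targets are $\mathcal M(R_m)$, $\mathcal M(C_m)$, $\mathcal M(\Gamma_m)$ and $\mathcal M(\Lambda_m)$.

**Interpretation.** The signal in group $m$ is
$$S_{mt}=(R_m,\Gamma_m)\,\mathrm{diag}(aG_t,bF_{mt})\,(C_m,\Lambda_m)'.$$
The global block is the one that appears in every group, up to fixed changes of row and column coordinates. To detect such a block, we associate with two matrix series $Y$ and $Y^*$ the linear map
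$$\mathcal T_{Y\to Y^*}(A,B)=(AY_t-Y_t^*B)_{t\le T}.$$
Its *gap* is
$$\gamma(Y\to Y^*)=T^{-1/2}\min_{\|(A,B)\|=1}\|\mathcal T_{Y\to Y^*}(A,B)\|_F .$$

**Remark 1.** Suppose $\mathcal T_{G\to F_m}(A,B)=0$. Replacing $R_m$ by $R_m+b\Gamma_mA$ and $\Lambda_m$ by $\Lambda_m-aC_mB'$ then leaves the data unchanged. So $\gamma(G\to F_m)>0$ is necessary for identification of the loading spaces. By transposition, so is $\gamma(F_m\to G)>0$.

**Remark 2.** Let $x=k_1/k_2$ and $y_m=r_{m1}/r_{m2}$. The system $\mathcal T_{G\to F_m}(A,B)=0$ has $k_1r_{m1}+k_2r_{m2}$ unknowns and $Tr_{m1}k_2$ equations. It has a nonzero solution whenever $T<x+1/y_m$. Together with the transposed count, this suggests the threshold
$$T^*=\max_m\big\lceil\max\{x+1/y_m,\ y_m+1/x\}\big\rceil\ \ge 2 .\tag{2}$$

## 3 Estimation Procedures

We first compress each group to a matrix series of fixed size. We then extract the global factor from two groups, and finally match every group to it.

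The last two steps use the same operation. Put $d_0=k_1$ if $T=2$, and $d_0=1$ if $T\ge3$. Given series $Y$ and $Y^*$, let $\widehat{\mathcal K}$ be the span of the eigenvectors of $\mathcal T_{Y\to Y^*}'\mathcal T_{Y\to Y^*}$ for its $d_0$ smallest eigenvalues. Define $\mathrm{Match}(Y\to Y^*)$ as a unit pair $(A,B)\in\widehat{\mathcal K}$ that maximizes $\sigma_{k_1}(A)\wedge\sigma_{k_2}(B)$.

For $T\ge3$ this is simply the last eigenvector. For $T=2$, any unit pair attaining half of the maximum will do, so a search over a fixed grid suffices.

### 3.1 Estimation of the joint row and column spaces

Fix a group, and put $n_1=k_1+r_{m1}$ and $n_2=k_2+r_{m2}$. Choose matrices $U^{(0)}$ and $V^{(0)}$, with $n_1$ and $n_2$ orthonormal columns, in one of two ways.

- *Spectral start:* take the leading left singular vectors of $(X_{m1},\dots,X_{mT})$ and of $(X_{m1}',\dots,X_{mT}')$.
- *Least squares start:* maximize $\sum_t\|U'X_{mt}V\|_F^2$.

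For $i=0,1$, let $U^{(i+1)}$ contain the leading $n_1$ left singular vectors of $(X_{m1}V^{(i)},\dots,X_{mT}V^{(i)})$. Let $V^{(i+1)}$ contain the leading $n_2$ left singular vectors of $(X_{m1}'U^{(i)},\dots,X_{mT}'U^{(i)})$. Set
$$\widehat U_m=U^{(2)},\qquad\widehat V_m=V^{(2)},\qquad Z_{mt}=\widehat U_m'X_{mt}\widehat V_m .$$

### 3.2 Estimation of the global factor series

Label the groups so that $y_2\le y_1$, and compute $(A,B)=\mathrm{Match}(Z_2\to Z_1)$. Let $O_1$ contain the leading $k_1$ left singular vectors of $A$, and let $O_2$ contain the leading $k_2$ right singular vectors of $B$. Define
$$\widehat G_t=O_1'Z_{1t}BO_2 .$$

### 3.3 Estimation of global and local factor loading matrices

For each $m$, compute $(A_m,B_m)=\mathrm{Match}(\widehat G\to Z_m)$. Let $B_m^\perp$ span the orthogonal complement of $\mathcal M(B_m)$. Then:

- $\widehat Q_{1m}$, an orthonormal basis of $\mathcal M(\widehat U_mA_m)$, estimates $\mathcal M(R_m)$;
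- $\widehat Q_{4m}$, an orthonormal basis of $\mathcal M(\widehat V_mB_m^\perp)$, estimates $\mathcal M(\Lambda_m)$.

Apply the same step to the transposed series $\widehat G_t'$ and $Z_{mt}'$, exchanging the roles of rows and columns. This gives $\widehat Q_{2m}$ for $\mathcal M(C_m)$ and $\widehat Q_{3m}$ for $\mathcal M(\Gamma_m)$.

### 3.4 Estimation of global and local signal parts

Let $\Psi_{mt}=aR_mG_tC_m'$ and $\Phi_{mt}=b\Gamma_mF_{mt}\Lambda_m'$. With $^+$ denoting the pseudoinverse, put
$$\Omega_1=(\widehat Q_{1m},0)(\widehat Q_{1m},\widehat Q_{3m})^+,\qquad \Omega_2=(\widehat Q_{2m},0)(\widehat Q_{2m},\widehat Q_{4m})^+ .$$
Set $\widehat\Psi_{mt}=\Omega_1X_{mt}\Omega_2'$. Define $\widehat\Phi_{mt}$ in the same way, with the global and local bases exchanged.

## 4 Theoretical Properties

We treat the factors as fixed, or condition on them. Let $L\ge2$ be a constant.

**Condition 1.** The matrices $(R_m,\Gamma_m)$ and $(C_m,\Lambda_m)$ have full column rank, with singular values in $[1/L,L]$.

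**Condition 2.**

(a) $\|G\|_F\le L\sqrt T$ and $\|F_m\|_F\le L\sqrt T$ for all $m$.

(b) The gaps $\gamma(G\to F_m)$ and $\gamma(F_m\to G)$, for all $m$, and the gap $\gamma(F_2\to F_1)$ are at least $1/L$.

(c) The null space of $\mathcal T_{G\to G}$ has dimension $d_0$, and the nonzero singular values of this map are at least $\sqrt T/L$.

**Condition 3.** For every $m$ and every fixed series $\Theta$,
$$\mathrm E\exp\Big\{\sum_t\mathrm{tr}(\Theta_t'E_{mt})\Big\}\le\exp(L^2\|\Theta\|_F^2/2).$$

Condition 1 is Condition 4 of Zhang et al. (2023) in normalized form. Condition 2 replaces their assumptions on mixing, autocovariances and uncorrelated factors; Theorem 2 shows when it holds. Condition 3 asks for lighter tails than they do. In return, it allows errors that are correlated over time and arbitrarily dependent across groups.

Write $\Delta=1+(N+p)/T$ and
$$\epsilon_N=\sqrt{\frac NT}+\frac{\Delta}{a\wedge b},\qquad\epsilon_p=\sqrt{\frac pT}+\frac{\Delta}{a\wedge b}.$$

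**Theorem 1.** *For each $\eta\in(0,1)$ there is a constant $K$, depending only on $\eta$, $L$, $M$ and the factor dimensions, with the following property. Assume Conditions 1–3. Assume also that $(a\wedge b)^2\ge K\Delta$ with the least squares start, or $(a\wedge b)^2\ge K(N+p)$ with the spectral start. Then with probability at least $1-\eta$, for all $m$,*
$$\mathcal D(\widehat Q_{1m},R_m)\le\frac{K\epsilon_N}{a},\qquad\mathcal D(\widehat Q_{2m},C_m)\le\frac{K\epsilon_p}{a},$$
$$\mathcal D(\widehat Q_{3m},\Gamma_m)\le\frac{K\epsilon_N}{b},\qquad\mathcal D(\widehat Q_{4m},\Lambda_m)\le\frac{K\epsilon_p}{b}.$$

The theorem does not require $T$ to be large. For bounded $T$ the two signal conditions have the same order, so the spectral start loses nothing.

In the present notation, Theorem 1 of Zhang et al. (2023) requires $a^2\gg Np/\sqrt T$ and gives the rate $Np/(a^2\sqrt T)$. Our leading term for the global rows is $N^{\delta_1/2}p^{(\delta_2-1)/2}T^{-1/2}$, which is smaller by the factor $N^{\delta_1/2}p^{(1+\delta_2)/2}$. For strong factors our bound is of order
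$$\frac1{\sqrt{pT}}+\frac1{NT}+\frac1{Np}.$$
This is the rate that Yu et al. (2022) obtain in a model with no local factors.

**Theorem 2.** *Let the factors be random, with a law that does not depend on $N$ or $p$. Suppose that one of the following holds.*

*(i) $T\ge T^*$ is fixed, and each of the arrays $(G,F_1),\dots,(G,F_M)$ and $(F_1,F_2)$ has a Lebesgue density.*

*(ii) $T\to\infty$, and with probability tending to one the sample second moment matrices of $(\mathrm{vec}\,G_t,\mathrm{vec}\,F_{mt})$, for all $m$, and of $(\mathrm{vec}\,F_{1t},\mathrm{vec}\,F_{2t})$ have eigenvalues in a fixed compact subset of $(0,\infty)$.*

*Then for each $\eta>0$ there is an $L$ for which Condition 2 eventually holds with probability at least $1-\eta$. Consequently, under Conditions 1 and 3, the four bounds of Theorem 1 hold as $O_p$ rates if $(a\wedge b)^2/\Delta\to\infty$ (least squares start) or $(a\wedge b)^2/(N+p)\to\infty$ (spectral start).*

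Neither case asks for any correlation to vanish or to be small. This answers the question of Zhang et al. (2023) about correlated local factors. Case (ii) covers their factor assumptions when the factor covariance matrices are uniformly nonsingular.

The next theorem shows that $T^*$ is exact.

**Theorem 3.** *Fix $T<x+1/y_m$, and let the factors have any fixed law under which $F_m$ has a density. Let the errors have any law that does not depend on the loadings; they may be zero. There is a $c>0$, not depending on $N,p,a,b$, such that every estimator $\widehat Q$ satisfies*
$$\sup\mathrm P\{\mathcal D(\widehat Q,R_m)\ge c\min(1,b/a)\}\ge1/4,$$
*even if it is given the factors. The supremum is over loadings satisfying Condition 1. If $T<y_m+1/x$, the same holds for $C_m$.*

Suppose $a\asymp b\gg\sqrt{N+p}$ and the factors have a joint density. By Theorems 2 and 3, all global loading spaces can be estimated consistently from a fixed number of dates if and only if $T\ge T^*$.

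For the lower bound on the rate, let $\mathcal P$ be the class of loadings, factor arrays and error laws satisfying Conditions 1–3.

**Theorem 4.** *Let $L$ be a sufficiently large constant. Let $N_m=N\to\infty$ and $p\to\infty$, with any sequence $T\ge T^*$ and with $(a\wedge b)^2\ge\Delta$. Then for some $c>0$,*
$$\liminf\ \inf_{\widehat Q}\ \sup_{\mathcal P}\ \mathrm P\Big\{\mathcal D(\widehat Q,R_m)\ge\frac ca\Big(\sqrt{\frac NT}+\frac\Delta a\Big)\Big\}\ge\frac14 .$$
*The same holds for $C_m$ with $\sqrt{p/T}$ in place of $\sqrt{N/T}$. The corresponding bounds hold for $\Gamma_m$ and $\Lambda_m$ with $b$ in place of $a$.*

Hence Theorem 1 is minimax optimal for the global spaces when $b\gtrsim a$, and for the local spaces when $a\gtrsim b$. It is also optimal whenever the first term of $\epsilon_N$ or $\epsilon_p$ dominates. For $a\asymp b$, the requirement $a^2/\Delta\to\infty$ cannot be weakened.

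**Theorem 5.** *On the event in Theorem 1, after enlarging $K$,*
$$\frac1T\sum_t\big(\|\widehat\Psi_{mt}-\Psi_{mt}\|_F^2+\|\widehat\Phi_{mt}-\Phi_{mt}\|_F^2\big)\le K\Delta\qquad\text{for all }m.$$

## 5 Examples

**Example 1.** Formula (2) gives the following values.

| Global factor | Local factors | $T^*$ |
|---|---|---|
| any square size | any square sizes | 2 |
| $3\times2$ | $2\times2$ | 3 |
| $2\times2$ | $1\times1$, $2\times1$, $4\times1$ | 5 |

The second and third rows are the dimensions in the simulation and in the stock market application of Zhang et al. (2023).

**Example 2.** The gain does not come from a sharper analysis of the earlier estimator. Take $M=2$, scalar factors $g_t,f_{1t},f_{2t}$, $a=b$ and no noise. Let $(R_m,\Gamma_m)$ and $(C_m,\Lambda_m)$ have orthonormal columns, and write $s_{uv}=T^{-1}\sum_tu_tv_t$. The matrix whose leading eigenvector Zhang et al. (2023) use to estimate $R_1$ equals
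$$a^4\big\{(s_{gg}^2+s_{gf_2}^2)R_1R_1'+(s_{f_1g}^2+s_{f_1f_2}^2)\Gamma_1\Gamma_1'\big\}.$$
For independent Gaussian factors and fixed $T$, its leading eigenvector is $\Gamma_1$ with a positive probability that does not depend on $N$ or $p$. For i.i.d. factor vectors with $g_t$ uncorrelated with the local factors and $|\mathrm Ef_{1t}f_{2t}|>\mathrm Eg_t^2$, this probability tends to one as $T\to\infty$.

**Example 3.** Condition 2 even allows perfectly correlated local factors. Let $F_{2t}=F_{1t}'$, where the $F_{1t}$ span all $2\times2$ matrices. If $AF'=FB$ for every $F$, then $F=I$ gives $A=B$. Symmetric $F$ then force $A$ to be scalar, and an antisymmetric $F$ forces $A=0$. So $\gamma(F_2\to F_1)>0$, although the vectorized local factors span the same space.

## 6 Conclusion

The loading spaces of the multilevel matrix factor model can be estimated without a long time span and without uncorrelated factors. The minimal number of dates is given by (2), and for factors of comparable strength the optimal rate is attainable from that number on.

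The results have limits. The factor dimensions are taken as known, the errors are sub-Gaussian, and both levels of factors must exceed the noise level. The constants deteriorate as the gaps in Condition 2 shrink, and we have not determined the sharp dependence. The least squares start is a nonconvex problem.

Our bound also contains the term $1/\{a(a\wedge b)\}$, which does not decrease with $T$. For $a\asymp b$, Theorem 4 shows that it is unavoidable under Condition 3. Under the uncorrelatedness assumptions of Zhang et al. (2023), their bound is then the smaller one once $T\gg(Np)^2$.

## Appendix: Proofs

Put
$$w=\sqrt{N+p+T},\qquad s=(a\wedge b)\sqrt T,\qquad\xi=1+w^2/s .$$
In the proofs of Theorems 1 and 5, constants in $\lesssim$ depend only on $\eta$, $L$, $M$ and the factor dimensions. Either signal condition gives $w/s\le(2/K)^{1/2}$, so we may take $w/s$ as small as needed. In particular, $\xi\le2w$.

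Let $\mathcal U_m=\mathcal M(R_m,\Gamma_m)$ and $\mathcal V_m=\mathcal M(C_m,\Lambda_m)$. Let $\mathcal Z\subset\mathbb R^T$ be the span of the time series of all entries of all factors; its dimension is bounded. For a series $W$, let $\Pi W$ be the series obtained by projecting the time series of each entry onto $\mathcal Z$.

The first lemma is a one-sided perturbation bound in the spirit of Cai and Zhang (2018).

**Lemma 1.** *Let $\widehat S=S+W$. Suppose $S$ has a null space of dimension $d$ and smallest nonzero singular value $s_0$. Let $\widehat X$ contain orthonormal eigenvectors of $\widehat S'\widehat S$ for its $d$ smallest eigenvalues. Then*
$$\|S\widehat X\|_2\le\|P_SW\|_2+2\|W\|_2^2/s_0,\qquad\|S\widehat X\|_2\le2\|W\|_2,$$
*and $\mathcal D(\widehat X,\ker S)\le\|S\widehat X\|_2/s_0$.*

*Proof.* By the Courant–Fischer theorem, $\widehat S'\widehat S\widehat X=\widehat XD$ with $\|D\|_2\le\|W\|_2^2$. Hence $\|\widehat S\widehat X\|_2\le\|W\|_2$, which gives the second bound.

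Next, $S'\widehat S\widehat X=\widehat XD-W'\widehat S\widehat X$ has norm at most $2\|W\|_2^2$. Multiplying by $(S')^+$ gives $\|S\widehat X+P_SW\widehat X\|_2\le2\|W\|_2^2/s_0$, which gives the first bound. The last claim follows from $\|Sv\|\ge s_0\,\mathrm{dist}(v,\ker S)$. ∎

**Lemma 2.** *Put $E_m(u,v,z)=\sum_tz_tu'E_{mt}v$. With probability at least $1-\eta$, for all $m$ and all unit vectors $u,v,z$,*
$$|E_m(u,v,z)|\lesssim\begin{cases}w&\text{always},\\ \sqrt N&\text{if }v\in\mathcal V_m,\ z\in\mathcal Z,\\ \sqrt p&\text{if }u\in\mathcal U_m,\ z\in\mathcal Z,\\ 1&\text{if }u\in\mathcal U_m,\ v\in\mathcal V_m,\ z\in\mathcal Z.\end{cases}$$
*On the same event, $(E_{m1},\dots,E_{mT})$ and $(E_{m1}',\dots,E_{mT}')$ have spectral norms $\lesssim\sqrt{(N+p)T}$.*

*Proof.* Let $u,v,z$ range over the unit spheres of fixed subspaces with total dimension $n$. Take a $1/4$-net of each sphere, with at most $9^n$ triples in all. The supremum is at most four times the maximum over the nets. By Condition 3, each value exceeds $\tau$ in absolute value with probability at most $2e^{-\tau^2/(2L^2)}$. A union bound shows that the supremum is $\lesssim\sqrt n$ with the required probability. The last claim is the same argument with two spheres. ∎

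We work on this event until the end of the proof of Theorem 1. Call a series $Y$ of matrices of bounded size *regular with local part $F$* if
$$Y_t=J\,\mathrm{diag}(aG_t,bF_t)\,H'+W_t,\qquad\|W\|_F\lesssim w,\qquad\|\Pi W\|_F\lesssim\xi,$$
where $J,H$ are square and $J,H,J^{-1},H^{-1}$ have norms $\lesssim1$. The block $F$ may be absent.

**Lemma 3.** *For each $m$,*
$$a\|P_{\widehat U_m}^\perp R_m\|_2+b\|P_{\widehat U_m}^\perp\Gamma_m\|_2\lesssim\epsilon_N,\qquad a\|P_{\widehat V_m}^\perp C_m\|_2+b\|P_{\widehat V_m}^\perp\Lambda_m\|_2\lesssim\epsilon_p .$$
*Moreover, $Z_m$ is regular with local part $F_m$, with $J=\widehat U_m'(R_m,\Gamma_m)$ and $H=\widehat V_m'(C_m,\Lambda_m)$.*

*Proof.* Drop the index $m$. Taking $A=0$ or $B=0$ in Condition 2(b) shows that $\sum G_tG_t'$, $\sum G_t'G_t$, $\sum F_tF_t'$ and $\sum F_t'F_t$ all have eigenvalues at least $T/L^2$.

Suppose $V=I_p$, or $V$ has orthonormal columns and $\mathcal D(V,\mathcal V)\le1/2$. Then $(C,\Lambda)'VV'(C,\Lambda)\succeq cI$, and so
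$$\sum_tS_tVV'S_t'\succeq c'T(a^2RR'+b^2\Gamma\Gamma').\tag{A.1}$$
Thus $(S_1V,\dots,S_TV)$ has column space $\mathcal U$ and nonzero singular values $\gtrsim s$. The transposed statements also hold.

*The start.* For the spectral start, Lemmas 1 and 2 give $\mathcal D(U^{(0)},\mathcal U)\lesssim\sqrt{(N+p)T}/s$.

For the least squares start, put $\widetilde S_t=P_{U^{(0)}}X_tP_{V^{(0)}}$. Then $\|X-\widetilde S\|_F\le\|X-S\|_F$, so
$$\|\widetilde S-S\|_F^2\le2\sum_t\mathrm{tr}\{E_t'(\widetilde S_t-S_t)\}\lesssim w\|\widetilde S-S\|_F .$$
The last step holds because the matrices $\widetilde S_t-S_t$ share row and column spaces of bounded dimension. Since $P_{U^{(0)}}^\perp\widetilde S_t=0$, (A.1) gives $\mathcal D(U^{(0)},\mathcal U)\lesssim w/s$.

In both cases the distance is at most $1/2$ for large $K$. The same holds for $V^{(0)}$.

*The updates.* Apply Lemma 1 to the transpose of $(X_1V^{(i)},\dots,X_TV^{(i)})$. Its noise part has norm $\lesssim w$. The columns of its signal part lie in $\mathcal Z\otimes\mathbb R^{n_2}$.

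Split each column of $V^{(i)}$ into its components in $\mathcal V$ and $\mathcal V^\perp$. Lemma 2 then bounds the projected noise by a constant times $\sqrt N+w\,\mathcal D(V^{(i)},\mathcal V)$. Therefore
$$\big\|P_{U^{(i+1)}}^\perp(S_1V^{(i)},\dots,S_TV^{(i)})\big\|_2\lesssim\sqrt N+w\,\mathcal D(V^{(i)},\mathcal V)+w^2/s .$$
For $i=0$ the right side is $\lesssim w$. So $\mathcal D(U^{(1)},\mathcal U)\lesssim w/s$, and likewise $\mathcal D(V^{(1)},\mathcal V)\lesssim w/s$. For $i=1$ the right side is then $\lesssim\sqrt N+w^2/s=\sqrt T\epsilon_N$. Now (A.1) gives the first claim, and the second is symmetric.

*Regularity.* These bounds show that $\widehat U$ and $\widehat V$ are within a constant times $w/s$ of $\mathcal U$ and $\mathcal V$. Hence $J$ and $H$ are well conditioned. The noise $W_t=\widehat U'E_t\widehat V$ satisfies $\|W\|_F\lesssim w$. Splitting the columns of both $\widehat U$ and $\widehat V$ as above, the last case of Lemma 2 gives $\|\Pi W\|_F\lesssim1+w^2/s$. ∎

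**Lemma 4.** *Let $Y$ and $Y^*$ be regular, with matrices $(J,H)$ and $(J_*,H_*)$ and local parts $F$ and $F^*$. Suppose that either $(F,F^*)=(F_2,F_1)$, or $F$ is absent and $F^*=F_m$. Let $(A,B)=\mathrm{Match}(Y\to Y^*)$. Partition*
$$\bar A=J_*^{-1}AJ=(A_{ij}),\qquad\bar B=H_*'B(H')^{-1}=(B_{ij})$$
*into global and local blocks, with index 1 for global. Then $\sigma_{k_1}(A)\wedge\sigma_{k_2}(B)\gtrsim1$ and*
$$a\|A_{21}\|_F+b\|B_{21}\|_F+b\|A_{22}\|_F+b\|B_{22}\|_F\lesssim\xi/\sqrt T .\tag{A.2}$$
*If $F$ is absent, the second block columns are omitted.*

*Proof.* Write $\mathcal T_{Y\to Y^*}=\mathcal T_0+\mathcal W$, where $\mathcal W(A,B)=(AW_t-W_t^*B)_t$. For any pair $(A,B)$,
$$\mathcal T_0(A,B)_t=J_*\begin{pmatrix}a(A_{11}G_t-G_tB_{11})&bA_{12}F_t-aG_tB_{12}\\ aA_{21}G_t-bF_t^*B_{21}&b(A_{22}F_t-F_t^*B_{22})\end{pmatrix}H'.\tag{A.3}$$
The four blocks are the maps $\mathcal T_{G\to G}$, $\mathcal T_{F\to G}$, $\mathcal T_{G\to F^*}$ and $\mathcal T_{F\to F^*}$, applied to rescaled and disjoint sets of unknowns. By Condition 2, $\ker\mathcal T_0$ has dimension $d_0$, and the nonzero singular values of $\mathcal T_0$ are $\gtrsim s$.

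Every series in the range of $\mathcal T_0$ is fixed by $\Pi$. Hence $\|P_{\mathcal T_0}\mathcal W\|_2\lesssim\xi$, while $\|\mathcal W\|_2\lesssim w$. Lemma 1 gives
$$\|\mathcal T_0(A,B)\|_F\lesssim\xi+w^2/s\lesssim\xi$$
for every unit pair in $\widehat{\mathcal K}$. Applying Condition 2(b) to the lower two blocks of (A.3) proves (A.2).

Lemma 1 also gives $\mathcal D(\widehat{\mathcal K},\ker\mathcal T_0)\lesssim\xi/s$, which is small. The null space of $\mathcal T_0$ contains the pair with $A_{11}=I$, $B_{11}=I$ and all other blocks zero. After normalization, this pair has $\sigma_{k_1}(A)\wedge\sigma_{k_2}(B)\gtrsim1$. By Weyl's inequality, the same holds for a nearby unit pair in $\widehat{\mathcal K}$, and hence for the selected pair. ∎

**Proof of Theorem 1.** We first show that $\widehat G$ is regular with no local part. Apply Lemma 4 with $Y=Z_2$ and $Y^*=Z_1$, and write $J_*=(J_{*1},J_{*2})$. Then
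$$\widehat G_t=a\widetilde JG_t\widetilde H'+\widetilde W_t,$$
where
$$\widetilde J=O_1'J_{*1},\qquad\widetilde H'=(B_{11},B_{12})H'O_2,$$
$$\widetilde W_t=O_1'\{bJ_{*2}F_{1t}(B_{21},B_{22})H'+W_t^*B\}O_2 .$$
By (A.2) and Condition 2(a), the first term of $\widetilde W$ has norm $\lesssim\xi$. So $\|\widetilde W\|_F\lesssim w$ and $\|\Pi\widetilde W\|_F\lesssim\xi$.

The matrices $\widetilde J$ and $\widetilde H$ have bounded norms. It remains to bound their inverses.

- By (A.2), $O_1'A$ differs from $\widetilde J(A_{11},A_{12})J^{-1}$ by $O(\xi/s)$. Since $\sigma_{k_1}(O_1'A)=\sigma_{k_1}(A)\gtrsim1$, we get $\sigma_{k_1}(\widetilde J)\gtrsim1$.
- The matrix $H_*'BO_2=\bar BH'O_2$ has $k_2$th singular value $\gtrsim1$. Its upper block is $\widetilde H'$, and its lower block is $O(\xi/s)$. So $\sigma_{k_2}(\widetilde H)\gtrsim1$.

Thus $\widehat G$ is regular.

Now apply Lemma 4 with $Y=\widehat G$ and $Y^*=Z_m$, and drop the index $m$. By the definitions of $\bar A$ and $\bar B$,
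$$\widehat UA=(P_{\widehat U}RA_{11}+P_{\widehat U}\Gamma A_{21})\widetilde J^{-1},\qquad\Lambda'\widehat VB=B_{21}\widetilde H'.$$
Both $A$ and $B$ have full column rank, with singular values $\gtrsim1$. Also $\xi/\sqrt T\le\epsilon_N\wedge\epsilon_p$. Lemma 3 and (A.2) therefore give
$$\mathcal D(\widehat Q_1,R)\lesssim\|P_R^\perp\widehat UA\|_2\lesssim\|P_{\widehat U}^\perp R\|_2+\|A_{21}\|_2\lesssim\epsilon_N/a .$$
Since $P_{\widehat Q_4}^\perp=P_{\widehat V}^\perp+\widehat VP_B\widehat V'$, they also give
$$\mathcal D(\widehat Q_4,\Lambda)\lesssim\|P_{\widehat V}^\perp\Lambda\|_2+\|B_{21}\|_2\lesssim\epsilon_p/b .$$

Transposition preserves regularity. It exchanges $\gamma(G\to F_m)$ with $\gamma(F_m\to G)$, and leaves the singular values of $\mathcal T_{G\to G}$ unchanged. The same argument thus gives the bounds for $\widehat Q_2$ and $\widehat Q_3$. ∎

**Lemma 5.** *Let $Y_t$ be $\alpha_1\times\alpha_2$ and $Y_t^*$ be $\beta_1\times\beta_2$. Put $x=\alpha_1/\alpha_2$ and $y=\beta_1/\beta_2$.*

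*(i) If $T\ge\max\{x+1/x,\ y+1/y,\ x+1/y\}$, then $\mathcal T_{Y\to Y^*}$ is injective for almost every real $(Y,Y^*)$.*

*(ii) If $T\ge x+1/x$, then for almost every real $Y$ the null space of $\mathcal T_{Y\to Y}$ has dimension one when $T\ge3$, and dimension $\alpha_1$ when $T=2$.*

*Proof.* For (i), and for (ii) with $T\ge3$, it suffices to find one complex array with the stated property. A suitable minor of the map is then a nonzero polynomial with integer coefficients, and it vanishes only on a null set of real arrays. In (ii), the pair $(I,I)$ supplies the matching lower bound on the dimension.

We work over $\mathbb C$ and use the following fact. If linear subspaces of codimension $c$ are smoothly parametrized by a manifold of dimension less than $c$, their union is a null set. Indeed, it is the image of a manifold of smaller dimension than the ambient space.

Suppose $AY_t=Y_t^*B$ for all $t$, with $\mathrm{rank}\,A=i$, $\mathrm{rank}\,B=j$ and $(i,j)\ne(0,0)$. There are finitely many possible ranks, and we exclude them in three cases.

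*Case $i>xj$.* Here $i>0$ and $j<\alpha_2$. We have $Y_t(\ker B)\subset\ker A$ for all $t$. For given kernels, this imposes $Ti(\alpha_2-j)$ independent linear conditions on $Y$. The two kernels range over a product of Grassmannians of dimension
$$i(\alpha_1-i)+j(\alpha_2-j)<(x+1/x)\,i(\alpha_2-j)\le Ti(\alpha_2-j).\tag{A.4}$$
So this case occurs only for a null set of $Y$.

*Case $i<yj$.* Here $j>0$ and $i<\beta_1$. We have $Y_t^*\mathcal M(B)\subset\mathcal M(A)$ for all $t$, which imposes $Tj(\beta_1-i)$ conditions on $Y^*$. The two column spaces range over a manifold of dimension
$$i(\beta_1-i)+j(\beta_2-j)<(y+1/y)\,j(\beta_1-i)\le Tj(\beta_1-i).$$
So this case occurs only for a null set of $Y^*$.

*Case $yj\le i\le xj$.* Now $i,j>0$. Put $u=i/j\in[y,x]$. Pairs $(A,B)$ of these ranks, up to a common scalar, form a manifold of dimension $d-1$, where
$$d=i(\alpha_1+\beta_1-i)+j(\alpha_2+\beta_2-j).$$
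For a given pair, the map $(Y_t,Y_t^*)\mapsto AY_t-Y_t^*B$ has rank $i\alpha_2+j\beta_1-ij$. The equations therefore have codimension $c=T(i\alpha_2+j\beta_1-ij)$. Expanding gives
$$c-d=i\alpha_2\Big(T-x-\frac1u\Big)+j\beta_1\Big(T-u-\frac1y\Big)-ij\Big(T-u-\frac1u\Big).$$
The first two brackets are at least $T-x-1/y\ge0$. Using $\alpha_2\ge j$ and $\beta_1\ge i$, we obtain
$$c-d\ge ij\,(T-x-1/y)\ge0 .$$
Hence $c>d-1$, and this case also occurs only on a null set. This proves (i).

For (ii), let $T\ge3$. The equation $x+1/x=T$ has no rational solution, so $x+1/x<T$. The outer inequality in (A.4) then stays strict for $i=xj$ with $0<j<\alpha_2$. Together with the first two cases, applied with $Y^*=Y$, this shows that for almost every $Y$, each nonzero solution has $(i,j)=(\alpha_1,\alpha_2)$.

If $(A,B)$ is a solution and $\lambda$ is an eigenvalue of $A$, then $(A-\lambda I,B-\lambda I)$ is a solution with $i<\alpha_1$. It must be zero, so the null space is spanned by $(I,I)$.

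If $T=2$, then $x=1$. For almost every real $Y$, the matrix $Y_1$ is invertible and $Y_1^{-1}Y_2$ has distinct eigenvalues. The equations say that $A=Y_1BY_1^{-1}$ and that $B$ commutes with $Y_1^{-1}Y_2$. The solution space therefore has dimension $\alpha_1$. ∎

**Proof of Theorem 2.** (i) Comparing $x$ with $y_m$ shows that both $x+1/x$ and $y_m+1/y_m$ are at most $\max\{x+1/y_m,\ y_m+1/x\}\le T$. Since $y_2\le y_1$, we also have $y_2+1/y_1\le y_2+1/y_2\le T$.

Lemma 5 thus applies to $G\to F_m$, $F_m\to G$, $F_2\to F_1$ and $G\to G$. So Condition 2 holds almost surely with some finite random constant, whose law does not depend on $N$ or $p$. Take $L$ above its $(1-\eta)$ quantile.

(ii) Let $\lambda>0$ be the lower bound on the eigenvalues. We have
$$\mathrm{vec}(AY_t-Y_t^*B)=(I\otimes A)\,\mathrm{vec}\,Y_t-(B'\otimes I)\,\mathrm{vec}\,Y_t^* .$$
Hence every gap in Condition 2(b) is at least $\sqrt\lambda$. Similarly,
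$$T^{-1}\|\mathcal T_{G\to G}(A,B)\|_F^2\ge\lambda\|I\otimes A-B'\otimes I\|_F^2 .$$
The right side is a fixed quadratic form that vanishes only on multiples of $(I,I)$. This gives Condition 2(c). The upper bound on the eigenvalues gives Condition 2(a).

In both cases, the rates follow by applying Theorem 1 conditionally on the factors. ∎

**Proof of Theorem 3.** Drop the index $m$. The null space of $\mathcal T_{G\to F}$ has dimension at least
$$\chi=k_1r_1+k_2r_2-Tr_1k_2>0 .$$
Its elements with $A=0$ satisfy $F_tB=0$ for all $t$. Almost surely they form a space of dimension $k_2\max(r_2-Tr_1,0)<\chi$. So there is an $\alpha_0>0$ such that, with probability at least $3/4$, the null space contains a unit pair $v=(A,B)$ with $\|A\|_2\ge\alpha_0$.

Fix $(R_0,\Gamma_0)$ and $(C_0,\Lambda_0)$ with orthonormal columns, and fix the loadings of the other groups. Put $\lambda=\min(1,b/a)$ and $\mu=\min(1,a/b)$. For a pair $\Xi=(\Xi_1,\Xi_2)$ of the same sizes as $(A,B)$, use the loadings
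$$R(\Xi)=R_0+\lambda\Gamma_0\Xi_1,\qquad C_0,\qquad\Gamma_0,\qquad\Lambda(\Xi)=\Lambda_0-\mu C_0\Xi_2' .$$
They satisfy Condition 1 when $\|\Xi\|\le1/2$. The signal is
$$aR_0G_tC_0'+b\Gamma_0F_t\Lambda_0'+(a\wedge b)\,\Gamma_0(\Xi_1G_t-F_t\Xi_2)C_0',$$
which is the same at $\Xi$ and at $\Xi+\delta v$.

Draw $\Xi$ uniformly from the ball of radius $1/2$, independently of the factors and errors. Choose $\delta\in(0,1/2]$ so that shifting $\Xi$ by any vector of length $\delta$ changes its law by at most $1/4$ in total variation. This $\delta$ depends only on the factor dimensions.

The columns of $D=\Gamma_0-\lambda R_0\Xi_1'$ are orthogonal to $R(\Xi)$, and $D'R(\Xi+\delta v)=\lambda\delta A$. Also $\|D\|_2\|R(\Xi+\delta v)\|_2\le2$. Hence
$$\mathcal D\big(R(\Xi),R(\Xi+\delta v)\big)\ge\lambda\delta\alpha_0/2 .$$

Put $c=\delta\alpha_0/4$, and condition on factors for which $v$ exists. The events $\{\mathcal D(\widehat Q,R(\Xi))<c\lambda\}$ and $\{\mathcal D(\widehat Q,R(\Xi+\delta v))<c\lambda\}$ are disjoint. The data are the same at both parameters, so the two probabilities differ by at most $1/4$. The first is therefore at most $5/8$.

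Thus the average probability of an error of at least $c\lambda$ is at least $(3/4)(3/8)>1/4$. The claim for $C_m$ follows by transposition. ∎

**Proof of Theorem 4.** For large $L$, Condition 2 can be met at every $T\ge T^*$. For $T=2$, use Lemma 5. For $T\ge3$, take a generic array of length $\max(T^*,3)$ and repeat it periodically. Fix such factors and orthonormal loadings $(R_0,\Gamma_0)$, $(C_0,\Lambda_0)$ for group $m$, and fix the other groups.

For a unit vector $\omega$ orthogonal to $(R_0,\Gamma_0)$ and $0<\delta\le1/2$, let $R_\omega$ be $R_0$ with $\delta\omega$ added to its first column. Then Condition 1 holds, and computing the angle between the first columns gives
$$\mathcal D(R_\omega,R_0)\ge\delta/2,\qquad\mathcal D(R_\omega,R_{\tilde\omega})\ge\delta\|\omega-\tilde\omega\|/2 .$$
Since $a^2\ge\Delta$, we have $N/(a^2T)\le\sqrt{N/T}/a$. It therefore suffices to treat whichever of the following three terms is largest.

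*The term $\sqrt{N/T}/a$.* Take independent standard Gaussian errors, and put $n=N-k_1-r_{m1}$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{n/8}$ unit vectors $\omega$ with pairwise squared distances at least $1/2$. The pairwise Kullback–Leibler divergences are at most $2a^2\delta^2L^2T$.

By Fano's inequality, every test among these hypotheses has average error probability at least
$$1-\frac{2a^2\delta^2L^2T+\log2}{(n/8)\log2}.$$
This eventually exceeds $1/2$ when $\delta$ is a small constant times $\sqrt{N/T}/a$.

*The term $p/(a^2T)$.* Draw $C_m$ with independent $\mathcal N(0,1/p)$ entries. Condition 1 then holds with probability tending to one. Stack each of the $p$ columns of the global signal over time. The resulting vectors are independent $\mathcal N(0,\Sigma_R)$, where $\Sigma_R=a^2\mathcal H_R\mathcal H_R'/p$ and $\mathcal H_R$ stacks the matrices $RG_t$. We have
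$$\|\Sigma_{R_\omega}-\Sigma_{R_0}\|_2\le3\delta L^2a^2T/p\le1/2\quad\text{for }\delta=p/(6L^2a^2T).$$
Let the stacked error columns be independent Gaussian vectors. Give them covariance $I/2$ under $R_0$, and $I/2+\Sigma_{R_0}-\Sigma_{R_\omega}$ under $R_\omega$. Both choices satisfy Condition 3, and the data have the same law under the two mixtures. Under one of them, any estimator has error at least $\delta/4$ with probability at least $1/2$. Restricting the mixtures to $\mathcal P$ costs $o(1)$.

*The term $1/a^2$.* If this term is the largest, then $T\ge p\to\infty$. Draw all factor entries independently from $\mathcal N(0,1)$. By the proof of Theorem 2(ii), Condition 2 holds with probability tending to one.

The signal at one date, stacked over all groups, is Gaussian. Its covariance changes by $O(a^2\delta)$ in spectral norm when $R_0$ is replaced by $R_\omega$. For $\delta$ a small constant times $1/a^2$, this change can be absorbed into the error covariance as in the previous case. The two data laws again coincide, and the same conclusion follows.

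The other three spaces are treated by transposing, or by perturbing the local loadings instead of the global ones. ∎

**Proof of Theorem 5.** Drop the index $m$. The four distances in Theorem 1 are $\lesssim w/s$. So $(\widehat Q_1,\widehat Q_3)$ and $(\widehat Q_2,\widehat Q_4)$ are well conditioned, and $\|\Omega_1\|_2+\|\Omega_2\|_2\lesssim1$.

Since $\Omega_1\widehat Q_1=\widehat Q_1$, $\Omega_1\widehat Q_3=0$ and $\Omega_2\widehat Q_2=\widehat Q_2$, Theorem 1 gives
$$\|\Omega_1R-R\|_2\lesssim\epsilon_N/a,\qquad\|\Omega_1\Gamma\|_2\lesssim\epsilon_N/b,\qquad\|\Omega_2C-C\|_2\lesssim\epsilon_p/a .$$
The matrices $\Omega_1,\Omega_2$ have bounded rank, so Lemma 2 gives $\|(\Omega_1E_t\Omega_2')_t\|_F\lesssim w$. Therefore
$$\|\widehat\Psi-\Psi\|_F\lesssim\sqrt T(\epsilon_N+\epsilon_p)+w\lesssim w=\sqrt{T\Delta}.$$
The bound for $\widehat\Phi$ is symmetric. ∎
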